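# A Master Algorithm for Gradient-Based Optimizers without a Common Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

A master algorithm combines $K$ online optimizers and, with one gradient per round, nearly matches the best guarantee among them. Known masters need the gradients to be bounded on the domain of every optimizer, including those whose geometry is wrong for the problem. We remove this requirement for the minimization of a fixed convex function.

Each optimizer is a black box with its own domain and its own set of permitted gradients, and nothing relates one optimizer to another. Suppose that, for one unknown optimizer, the subgradients on its domain are permitted and the initial sublevel set lies in the inner half of that domain. If its regret bound gives accuracy $\varepsilon$ in $n$ rounds, our master reaches accuracy $O(\varepsilon)$ with $O(n\log K)$ queries. The bound does not depend on the dimension or on how much the geometries differ, and it needs neither smoothness nor strong convexity. It extends to countably infinite families.

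The factor $\log K$ is optimal for deterministic methods. If the domain is only known to contain a minimizer, such methods need $\Omega(K)$ queries even for constant $n$.

## 1 Introduction

Online Convex Optimization (OCO) supplies many of the first-order methods used in learning. Each is built on a guess about geometry: a region in which the solution should lie, and a set in which the gradients should lie. The guess determines the regularizer and the step size.

**OCO Setting.** In round $t$ an optimizer plays $x_t$ in a convex domain $\mathcal D$ and receives a vector $g_t$. Its regret is
$$\mathcal R_n=\max_{u\in\mathcal D}\sum_{t=1}^n\langle g_t,x_t-u\rangle .$$
Suppose $g_t$ is a subgradient of a convex function $f$ at $x_t$, and $\mathcal D$ contains a minimizer. Then the best iterate has error at most $\mathcal R_n/n$.

Masoudian et al. [1] ask for a master that does as well as the best of $K$ optimizers when the geometry is unknown. Their Master Gradient Descent averages the $K$ iterates, queries one gradient and passes it to every optimizer. Its additional regret is $O(F\sqrt{n\log K})$, where $F$ bounds $|\langle g_t,x\rangle|$ on a domain that all optimizers share. Every worst-case regret bound is at least of order $F\sqrt n$, so the master costs a factor $O(\log K)$ in queries. Trying the optimizers one by one costs a factor $K$.

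A shared domain presupposes half of the geometry. In an unconstrained problem the domain is itself a guess, and different regularizers come with incomparable guesses. For example, let optimizer $j$ assume that coordinate $j$ lives on a much larger scale than the others. Then $F$ can be arbitrarily large. A single wrong iterate can dominate the average, and the resulting subgradient may only tell us about that one optimizer. Discarding it and trying again can use $K$ queries.

We show that the logarithmic price does not require a shared domain.

- **Upper bound.** Any $K$ optimizers with unrelated domains and gradient sets can be combined for a factor $O(\log K)$ in queries. It suffices that one of them is right about the gradients and about the initial sublevel set (Theorem 3.6).
- **Optimality.** The factor $\log K$ cannot be improved (Theorem 4.1). The additive form of the overhead in [1] is no longer attainable (Theorem 4.3).
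- **Role of the sublevel set.** If the right optimizer only knows where a minimizer lies, $K-1$ queries do not suffice (Theorem 4.2). A regret bound uses nothing more than the location of a minimizer, so regret bounds alone cannot give our result.

The upper bound also covers countably infinite families, a direction proposed in [1].

### 1.1 Related Works

The closest work is [1], together with the recent result of Gupta, Moondra and Singh [2], who run Hedge over a portfolio of mirror maps. Both use one domain and a bound on the loss range over it. So do MetaGrad [3] and the combiner of Bhaskara et al. [4]. Foster et al. [5] allow different domains, and Cutkosky [6] adds the iterates of unconstrained learners. These two methods need the Lipschitz assumption of every base learner to hold. We need it for a single unknown one.

Adaptation to the best of finitely many norms is studied in [7], mainly for accelerated methods. Preconditioners can be searched for when the objective is quadratic, or smooth and strongly convex [8, 9]. We know of no earlier query bound sublinear in $K$ for nonsmooth objectives and unrelated domains.

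Our proofs draw on several known ideas:

- Summing iterates and comparing some learners with the origin is from [6].
- Correcting a projection by an extra cost vector adapts the constraint reduction of Cutkosky and Orabona [10]. Hanneke, Livni and Moran [11] use artificial examples in a similar spirit.
- Our matching calls use the reduction from approachability to regret [12].
- Lemma 3.4 is modeled on the competitive optimality of the log-optimal portfolio [13].
- Eliminating a fixed fraction of candidates is the halving principle [14], and the lower bounds use resisting oracles [15].

## 2 Preliminaries

### 2.1 Notation

We write $[K]=\{1,\dots,K\}$ and $\sigma_Z(g)=\max_{x\in Z}\langle g,x\rangle$. A set $Z$ is symmetric if $Z=-Z$.

The objective $f:\mathbb R^d\to\mathbb R$ is convex, with minimizer $x^*$ and minimum $f^*$. The starting point is the origin. A *query* at $y$ returns $f(y)$ and some subgradient at $y$. A point is $\eta$-optimal if its value is at most $f^*+\eta$. All constants hidden by $O(\cdot)$ are absolute.

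**Definition 2.1.** An *optimizer* $j$ consists of:

- a symmetric compact convex domain $\mathcal D_j$ with nonempty interior;
- a symmetric compact convex gradient set $\mathcal G_j$;
- for each horizon $n$, a deterministic online algorithm that plays in $\mathcal D_j$ and has regret at most $\mathcal B^j_n$ whenever $g_1,\dots,g_n\in\mathcal G_j$.

We write $\|\cdot\|_j$ for the norm with unit ball $\mathcal D_j$, and $\|\cdot\|_{j,*}$ for its dual. Appending zero vectors shows that the regret bound also holds for sequences shorter than $n$.

### 2.2 Problem Statement

**Definition 2.2.** Optimizer $i$ is *suitable* for $f$ if

1. $\{x:f(x)\le f(0)\}\subseteq\frac12\mathcal D_i$, and
2. every subgradient of $f$ at a point of $\mathcal D_i$ lies in $\mathcal G_i$.

Bounds on the initial sublevel set are a familiar assumption, for example in coordinate descent [16]. Nothing is assumed about the gradients outside $\mathcal D_i$.

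**Best Optimizer.** Let $n_j(\varepsilon)$ be the least $n$ with $\mathcal B^j_n\le\varepsilon n$. A suitable optimizer $i$, run alone, finds an $\varepsilon$-optimal point in $n_i(\varepsilon)$ queries. The master knows the family but not which members are suitable. It should use nearly as few queries as the best suitable member. Only queries are counted.

**Best Regularizer.** This is the special case in which every optimizer is Online Mirror Descent.

### 2.3 Online Mirror Descent

We use the following standard bound (see [17]). Let $\varphi$ be continuous and $\rho$-strongly convex on $\mathcal D$ with respect to some norm, with $\max_{\mathcal D}\varphi-\min_{\mathcal D}\varphi\le D$. Suppose the cost vectors have dual norm at most $L$. Then lazy Online Mirror Descent, with its step size tuned to $n$, has regret at most
$$L\sqrt{2Dn/\rho}.\tag{2.1}$$

## 3 Proposed Methods

We first build an online learner for the points and gradients on which many optimizers agree. The minimizer need not be such a point. We therefore use the same learner twice more: to certify the result for some optimizers, and to refute most of the others. All proofs are in Appendix A.

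### 3.1 Assumptions

We assume that $n$ and $\varepsilon$ are given with $\mathcal B^j_n\le\varepsilon n$ for every $j$. Corollary 3.7 removes this assumption. Dividing $f$ and the gradient sets by $\varepsilon$, we describe the algorithm for $\varepsilon=1$. Put
$$F=2\sqrt n,\qquad A=e^8,\qquad c=24A .$$

A query at $y$ with subgradient $g$ *refutes* optimizer $j$ if
$$\big(\|y\|_j\le1\ \text{ and }\ g\notin\mathcal G_j\big)\qquad\text{or}\qquad\big(\|y\|_j\ge1\ \text{ and }\ \langle g,y\rangle<c\big).$$
The master keeps a set $J$ of *live* optimizers and deletes each one that is refuted.

**Lemma 3.1.**

(a) Every $g\in\mathcal G_j$ has $\|g\|_{j,*}\le F$.

(b) If $i$ is suitable and $f(0)-f^*>3c$, then no query refutes $i$.

Part (a) is the observation behind the main lemma of [1]. It says nothing about $\langle g,x\rangle$ when $g$ and $x$ belong to different optimizers.

### 3.2 Consensus Framework

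Fix a starting set $J_0$ of $k$ optimizers and an integer $s$ with
$$0\le s\le \frac{k}{8\sqrt n}.\tag{3.1}$$
The live set $J\subseteq J_0$ may shrink between rounds, as long as $|J|\ge 3k/4$. Define
$$\mathcal C(J)=\operatorname{conv}\Big\{|S|\,v:\ S\subseteq J,\ |S|>2s,\ v\in\bigcap_{j\in S}\mathcal D_j\Big\}.$$
This is a symmetric convex body, and it can only shrink as $J$ shrinks. A pair $(g,T)$ is *admissible* for $J$ if
$$T\subseteq J,\qquad |J\setminus T|\le2s,\qquad g\in\bigcap_{j\in T}\mathcal G_j .$$

**Framework Overview.** The plain average of the iterates is unsafe, because the next gradient may be enormous on a few of them. We consider every average that omits at most $2s$ iterates, and choose a point close to all of these averages. Any remaining disagreement is charged to the optimizers through an extra cost vector, which needs no query.

> **Framework 1: Consensus learner**
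>
> **Input:** $J_0$, $s$ and a vector $b$. Start a fresh copy of each optimizer in $J_0$.
>
> For $t=1,\dots,n$, with $J$ the live set at the start of the round:
>
> 1. Collect the iterates $x^j_t$. Put $\bar x_T=\frac1k\sum_{j\in T}x_t^j$ and
> $$V_t(x)=\max_{(g,T)\text{ admissible}}\langle g,\bar x_T-x\rangle .$$
> 2. Choose $x_t$ minimizing $V_t(x)-\langle b,x\rangle$ over $\mathcal C(J)/k$. Choose a finitely supported distribution $\mu_t$ on admissible pairs such that
> $$\mathbb E_{\mu_t}\langle g,\bar x_T-u\rangle\ \ge\ V_t(x_t)-\langle b,x_t-u\rangle\quad\text{for all }u\in\mathcal C(J)/k.\tag{3.2}$$
> 3. Receive an admissible pair $(h_t,H_t)$.
> 4. Pass to each $j\in J_0$ the vector
> $$g_t^j=\tfrac12\Big(h_t\mathbf 1[j\in H_t]+\mathbb E_{\mu_t}\big[g\,\mathbf 1[j\in T]\big]\Big).$$

**Proposition 3.2.** The distribution $\mu_t$ exists. If $J$ is the final live set, then
$$\frac1n\sum_{t=1}^n\langle h_t-b,\,x_t-u\rangle\le3\qquad\text{for all }u\in\mathcal C(J)/k .$$

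This is a regret bound against adversarial feedback, and it does not depend on $k$.

### 3.3 Descent, Matching and Probing

A *call* is one run of Framework 1 in which the feedback comes from queries. Let $r(x)$ be the $(s+1)$-st largest of the numbers $\|x\|_j$, $j\in J$. There are two kinds of call.

- A **descent call** has $b=0$. It queries $y_t=4x_t/\max\{1,r(4x_t)\}$, obtains $g_t$ and uses $h_t=g_t$.
- A **matching call** has a target $b$. It queries $y_t=x_t/r(x_t)$, obtains $g_t$ and uses $h_t=c\,g_t/\langle g_t,y_t\rangle$. If $x_t=0$, it uses $h_t=0$ without a query.

After each query the refuted optimizers are deleted, and the first applicable rule is followed:

1. If $|J|<3k/4$, the call is *aborted*.
2. If the query deleted more than $s$ optimizers, it is discarded and the round is repeated with the new $J$.
3. Otherwise the query is *accepted* and $h_t$ is formed.

The set $H_t$ consists of the optimizers that were live at the start of the round and have $h_t\in\mathcal G_j$. A call is *completed* after $n$ rounds, and it then returns $\bar h=\frac1n\sum_th_t$.

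Let $\mathcal Y(J_0)$ be the convex hull of the points that lie in at least half of the domains $\mathcal D_j$, $j\in J_0$.

**Lemma 3.3.** Calls are well defined and make at most $n+k/(s+1)$ queries. Let $J$ be the live set after a completed call.

(a) For a descent call,
$$\min_tf(y_t)-f^*\le12-\frac4k\,\sigma_{\mathcal C(J)}(-\bar h)-\langle\bar h,x^*\rangle .$$

(b) For a matching call with $\sigma_{\mathcal Y(J_0)}(b)\le c$,
$$\sigma_{\mathcal C(J)}(b-\bar h)\le3k\qquad\text{and}\qquad\langle\bar h,x^*\rangle\le c .$$
Moreover, $\|\bar h\|_{j,*}\le F$ for all but at most $ns$ members of $J$.

Part (a) leaves the unknown term $-\langle\bar h,x^*\rangle$. Repeated use of part (b) controls this term up to a residual vector $z$ with very small $\sigma_{\mathcal C(J)}(z)$. Yet $\|z\|_{j,*}$ may still be large for every live $j$, because each domain may have long directions of its own. The next lemma provides one target that tests most of these domains at once.

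**Lemma 3.4 (Main Lemma).** Let $N,N_1,\dots,N_k$ be arbitrary norms on $\mathbb R^d$. There is a vector $b\ne0$ such that, for every $z$, the inequality
$$N_j(z)\le A\,\frac{N(z)}{N(b)}\,N_j(b)$$
fails for fewer than $k/4$ indices $j$.

A **probe** of a set $J_0$ of $k$ optimizers is a matching call with $s=\lfloor k/(32n)\rfloor$. Its target is the vector of Lemma 3.4 for $N=\sigma_{\mathcal Y(J_0)}$ and $N_j=\|\cdot\|_{j,*}$, scaled so that $N(b)=c$.

**Lemma 3.5.** Suppose some $z$ satisfies $\|z\|_{j,*}>F\,\sigma_{\mathcal Y(J_0)}(z)$ for all $j\in J_0$. Then a probe refutes more than a quarter of $J_0$.

### 3.4 Consensus Master

> **Algorithm 2: Consensus Master**
>
> Query the origin and set $J=[K]$. While $J\neq\emptyset$, run the following *phase*, with
> $$K_0=|J|,\qquad s=\lfloor K_0/(32n)\rfloor,\qquad P=\lceil\log_2\min\{K_0,32n\}\rceil .$$
>
> 1. Make a descent call on $J$. Then put $z=-\bar h$ and $\beta=\sigma_{\mathcal C(J)}(z)/K_0$.
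> 2. Repeat until $P$ matching calls have been completed or $z=0$:
>    - Put $\lambda=2\sigma_{\mathcal C(J)}(z)/(c|J|)$ and make a matching call on $J$ with target $z/\lambda$.
>    - If the call is completed, replace $z$ by $z-\lambda\bar h$.
> 3. Remove from $J$ every $j$ with $\|z\|_{j,*}\le\beta$. These optimizers are *certified*.
> 4. While $|J|\ge K_0/(4\sqrt n)$, probe $J$.
>
> **Early exit.** After the $\ell$-th call of Steps 1–2, completed or aborted, end the phase at once if
> $$|J|\le(3/4)^{\ell/2}K_0\qquad\text{or}\qquad|J|<K_0/(4\sqrt n).$$
>
> **Output:** the queried point of smallest value.

The early exit makes each phase pay for itself: the live set shrinks exponentially in the number of calls made.

**Theorem 3.6.** Suppose $\mathcal B^j_n\le\varepsilon n$ for all $j\in[K]$. On every convex $f$, Algorithm 2 stops after $O(n\log 2K)$ queries. If some optimizer is suitable for $f$, the output is $C\varepsilon$-optimal, where $C=3c$ is an absolute constant.

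**Corollary 3.7 (Unknown horizons and infinite families).** Fix $\varepsilon>0$.

(a) For any $K$ optimizers, there is a master that queries a $2C\varepsilon$-optimal point within $O(n_i(\varepsilon)\log2K)$ queries, for every suitable $i$.

(b) For an infinite sequence of optimizers, the same holds with $O(n_i(\varepsilon)\,\Lambda\log^2\Lambda)$ queries, where $\Lambda=\log_2(4i)$.

For sharp functions, restarting gives linear convergence [18]. The price of not knowing the geometry is then paid only once.

**Corollary 3.8 (Sharp functions).** Suppose $f^*$ is known and $\mathcal B_n^j\le n/(16c)$ for all $j\in[K]$. Suppose that, for some unknown $i$, all subgradients lie in $\mathcal G_i$ and $f(x)-f^*\ge\|x-x^*\|_i$ for all $x$. Then for $\eta\in(0,1)$, a point with error at most $\eta(f(0)-f^*)$ can be found with $O(n\log(2K/\eta))$ queries.

### 3.5 Learning the Best Regularizer

For regret of order $\sqrt n$, the constant $C$ can be moved into the number of queries.

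**Theorem 3.9.** Consider $K$ instances of lazy Online Mirror Descent. Each has its own domain $\mathcal D_j$, norm, regularizer and parameters $L_j,D_j,\rho_j$ as in Section 2.3, and $\mathcal G_j$ is its dual-norm ball of radius $L_j$. For every $\eta>0$, there is a master that queries an $\eta$-optimal point within
$$O\left(\log(2K)\cdot\min_{i\text{ suitable}}\left\lceil\frac{L_i^2D_i}{\rho_i\,\eta^2}\right\rceil\right)$$
queries.

**Remark 3.10.** A grid over $p$ geometric hyperparameters with $m\ge2$ values each costs a factor $O(p\log m)$, however far apart the values are. Radii and Lipschitz constants need not be bounded in advance either. One can list all their rescalings by powers of two and apply Corollary 3.7(b), where $\Lambda$ is then doubly logarithmic in the unknown scales.

## 4 Lower Bounds

In this section the algorithm is any deterministic method that knows the family. It need not use the optimizers. Its output counts as a query, and the oracle may choose which subgradient to return.

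**Theorem 4.1.** Let $\eta\le1/16$ and $K\ge\eta^{-3}$. There are $K$ instances of Online Gradient Descent on ellipsoids in $\mathbb R^K$, with $\mathcal B_n^j=\sqrt n$, such that the following holds. For every algorithm there is a convex $f$ with a suitable optimizer for which none of the first $\lfloor\ln K/(384\eta^2)\rfloor$ queries is $\eta$-optimal.

Theorem 3.9 gives $O(\eta^{-2}\log K)$ for this family, so it is tight up to a constant.

**Theorem 4.2.** Let $K\ge2$, and weaken condition 1 of Definition 2.2 to "some minimizer lies in $\frac12\mathcal D_i$". There are $K$ optimizers with $\mathcal B^j_n=\sqrt n$ such that, for every algorithm and some $f$ with a suitable optimizer, none of the first $K-1$ queries is $\frac18$-optimal.

On a shared domain with $F=1$, the master of [1] needs only $O(n+\log K)$ queries for constant accuracy. This fails when each optimizer has $F=1$ only on its own domain.

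**Theorem 4.3.** Let $m\ge2$ and $K=m^L$. There are $K$ optimizers with $\mathcal B_n^j=\sqrt{mn}$ and $\langle g,x\rangle\le1$ on $\mathcal G_j\times\mathcal D_j$, such that the following holds. For every algorithm and some $f$ with a suitable optimizer, none of the first $(m-1)L$ queries is $\frac1{16}$-optimal.

Here a suitable optimizer needs $O(m)$ queries alone, while every master needs $\Omega(m\log K/\log m)$.

## 5 Discussion and Future Work

For a fixed convex objective, the logarithmic cost of choosing among optimizers does not rely on any compatibility between them. What matters is whether the right optimizer bounds the sublevel set or only a minimizer. A claim about the sublevel set can be contradicted by a single query, and many such claims can be tested together.

The results have three limitations.

- They count queries. The master runs all live optimizers and maximizes over subsets of them, so it is not computationally efficient. We have also not optimized its constants.
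- The objective is fixed and unconstrained, and the subgradients are exact. Our second refutation test does not carry over directly to stochastic gradients.
- The lower bounds are for deterministic methods.

An efficient version, a stochastic version and randomized lower bounds remain open.

## Appendix A: Analysis

### A.1 Proof of Lemma 3.1

(a) Give optimizer $j$ the vectors $\xi_1g,\dots,\xi_ng$, where the $\xi_t$ are independent uniform signs. Its expected loss is zero, so its expected regret is $\|g\|_{j,*}\,\mathbb E|\sum_t\xi_t|$. By Khintchine's inequality this is at least $\|g\|_{j,*}\sqrt n/2$. It is also at most $n$.

(b) Condition 2 of suitability excludes the first kind of refutation. For the second, let $\|y\|_i\ge1$. Since $\|x^*\|_i\le\frac12$, the point $\frac34y+\frac14x^*$ has norm at least $\frac58$, so its value exceeds $f(0)$. By convexity,
$$f(y)-f(0)>\tfrac13\big(f(0)-f^*\big)>c .$$
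Finally, $\langle g,y\rangle\ge f(y)-f(0)$. ∎

### A.2 Proof of Proposition 3.2

Let $Z$ be the convex hull of the points $(g,\langle g,\bar x_T\rangle)$ over all admissible pairs. It is compact, being the convex hull of finitely many compact sets. By the minimax theorem, the function $\alpha-\langle g+b,x\rangle$ has a saddle point, with $x\in\mathcal C(J)/k$ minimizing and $(g,\alpha)\in Z$ maximizing. Its value is $V_t(x_t)-\langle b,x_t\rangle$. Writing the maximizer as a finite convex combination gives $\mu_t$ satisfying (3.2).

The claimed bound is affine in $u$. It therefore suffices to treat $u=|S|v/k$, where $S$ is a subset of the final live set, $|S|>2s$ and $v\in\bigcap_{j\in S}\mathcal D_j$. Put $u_j=v$ for $j\in S$ and $u_j=0$ otherwise, so that $u_j\in\mathcal D_j$.

Let $(g,T)$ be admissible in round $t$. Since $|S\setminus T|\le2s<|S|$, some optimizer lies in both $S$ and $T$. Lemma 3.1(a) for that optimizer gives $|\langle g,v\rangle|\le F$. By (3.1), $2sF/k\le\frac12$. Hence
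$$\frac1k\sum_{j\in T}\langle g,x_t^j-u_j\rangle=\langle g,\bar x_T-u\rangle+\frac{|S\setminus T|}{k}\langle g,v\rangle\ge\langle g,\bar x_T-u\rangle-\frac12.\tag{A.1}$$

The pair $(-h_t,H_t)$ is also admissible, so
$$\langle h_t,\bar x_{H_t}-u\rangle\ge\langle h_t,x_t-u\rangle-V_t(x_t).\tag{A.2}$$
Apply (A.1) to $(h_t,H_t)$ and to a pair drawn from $\mu_t$, and then use (A.2) and (3.2). The terms $V_t(x_t)$ cancel, leaving
$$\frac2k\sum_{j\in J_0}\langle g_t^j,x_t^j-u_j\rangle\ge\langle h_t-b,x_t-u\rangle-1 .$$

Each $g_t^j$ is a convex combination of $0$ and points of $\mathcal G_j$, so it lies in $\mathcal G_j$. Every optimizer therefore has regret at most $n$, and the left side sums over $t$ to at most $2n$. ∎

### A.3 Proof of Lemma 3.3

Every query has $r(y_t)\le1$, so $y_t$ lies outside at most $s$ live domains. An accepted query has two further properties.

- It refutes at most $s$ optimizers. Hence $g_t\in\mathcal G_j$ for all but at most $2s$ of the optimizers that were live before it.
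- If $r(y_t)=1$, then $\langle g_t,y_t\rangle\ge c$. Otherwise it would refute at least $s+1$ optimizers.

Thus $h_t$ is well defined and is a multiple of $g_t$ by a factor in $(0,1]$, and $(h_t,H_t)$ is admissible. Each discarded query deletes at least $s+1$ optimizers, and there are at most $n$ other queries. This proves the query bound.

(a) Either $y_t=4x_t$, or $4x_t=\tau y_t$ with $\tau>1$ and $\langle g_t,y_t\rangle\ge c$. In both cases,
$$f(y_t)-f^*\le\langle g_t,y_t-x^*\rangle\le4\langle g_t,x_t\rangle-\langle g_t,x^*\rangle .$$
Proposition 3.2 gives $\frac1n\sum_t\langle g_t,x_t\rangle\le3-\sigma_{\mathcal C(J)}(-\bar h)/k$. Averaging over $t$ proves the claim.

(b) Each accepted $y_t$ lies in at least $3k/4-s\ge k/2$ of the domains. Hence $\langle b,y_t\rangle\le c=\langle h_t,y_t\rangle$, and so $\langle h_t-b,x_t\rangle\ge0$. This last inequality also holds when $x_t=0$. Proposition 3.2 now gives $\langle b-\bar h,u\rangle\le3$ on $\mathcal C(J)/k$.

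Convexity gives $\langle g_t,x^*\rangle\le\langle g_t,y_t\rangle$, so $\langle h_t,x^*\rangle\le c$ in every round.

Finally, all but at most $ns$ optimizers in $J$ have every accepted $y_t$ in their domain. Such an optimizer $j$ was not refuted, so every $h_t$ lies in $\mathcal G_j$, and so does $\bar h$. Lemma 3.1(a) applies. ∎

### A.4 Proof of Lemma 3.4

Let $b$ maximize $\Phi(x)=\frac1k\sum_j\ln N_j(x)$ on the sphere $N(x)=1$. By homogeneity we may assume $N(z)=1$. Let $\tau$ be uniform on $[-1,1]$. Since $N(b+\tau z)\le2$, almost surely
$$\Phi(b+\tau z)\le\Phi(b)+\ln2 .$$

Fix $j$ and put $Q=\max\{N_j(b),N_j(z)\}$.

- If $Q=N_j(b)$, the triangle inequality gives $N_j(b+\tau z)\ge Q(1-|\tau|)$.
- If $Q=N_j(z)$, a norming functional for $z$ gives $N_j(b+\tau z)\ge Q|\tau-\tau_0|$ for some fixed $\tau_0$.

In both cases $\Pr[N_j(b+\tau z)\le uQ]\le u$ for $u\in[0,1]$. Therefore $\mathbb E\ln N_j(b+\tau z)\ge\ln Q-1$. Averaging over $j$,
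$$\frac1k\sum_j\max\Big\{0,\ \ln\frac{N_j(z)}{N_j(b)}\Big\}\le1+\ln2<2 .$$
By Markov's inequality, fewer than $k/4$ terms exceed $8=\ln A$. ∎

### A.5 Proof of Lemma 3.5

The value $s=\lfloor k/(32n)\rfloor$ satisfies (3.1). Suppose the probe is completed, with final live set $J$.

A point $y$ that lies in half of the original domains lies in at least $k/4>2s$ domains of $J$, so $\frac k4y\in\mathcal C(J)$. Lemma 3.3(b) then gives $N(b-\bar h)\le12$.

Exclude the following indices:

- the deleted ones, at most $k/4$;
- the exceptions in Lemma 3.3(b), at most $ns\le k/32$;
- the exceptions of Lemma 3.4 for $b-\bar h$ and for $z$, fewer than $k/4$ each.

Some index $j$ remains. For this index,
$$N_j(b-\bar h)\le\frac{12A}{c}N_j(b)=\tfrac12N_j(b),$$
so $N_j(b)\le2N_j(\bar h)\le2F$. Hence
$$N_j(z)\le\frac{2AF}{c}N(z)\le F\,N(z),$$
which contradicts the hypothesis. The probe is therefore aborted, which means that it refutes more than $k/4$ optimizers. ∎

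### A.6 Proof of Theorem 3.6

Take $\varepsilon=1$. Throughout, $\mathcal C$ is formed with the value of $s$ fixed for the current phase.

**The calls are valid.** A call in Steps 1–2 starts with $k\ge K_0/(4\sqrt n)$ optimizers. Hence $s\le K_0/(32n)\le k/(8\sqrt n)$, which is (3.1).

More generally, let $J'\subseteq J$ have at least $K_0/(4\sqrt n)$ elements. Then $|J'|/2>2s$, so
$$\sigma_{\mathcal Y(J')}(z)\le\frac2{|J'|}\,\sigma_{\mathcal C(J)}(z).\tag{A.3}$$
With $J'=J$, this shows that each target in Step 2 satisfies $\sigma_{\mathcal Y(J)}(z/\lambda)\le c$. By Lemma 3.3, every call makes at most $33n$ queries, and this includes probes.

**Aborted calls are a minority.** Each aborted call shrinks $J$ to less than $3/4$ of its size. Suppose the phase has not exited after $\ell\ge1$ calls, of which $a$ were completed. Then $\ell-a<\ell/2$, so
$$\ell<2a\qquad\text{and}\qquad|J|>(3/4)^aK_0.\tag{A.4}$$
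In particular, an aborted descent call ends the phase, and Steps 1–2 contain at most $2P+2$ calls.

**The residual contracts.** Consider a completed matching call that changes $(J,z)$ to $(J',z')$. Lemma 3.3(b) gives
$$\sigma_{\mathcal C(J')}(z')\le3|J|\lambda=\frac6c\,\sigma_{\mathcal C(J)}(z),\qquad\langle z-z',x^*\rangle\le c\lambda=\frac{2\sigma_{\mathcal C(J)}(z)}{|J|}.\tag{A.5}$$
An aborted call leaves $z$ unchanged and can only shrink $\mathcal C(J)$. So after $p$ completed matching calls,
$$\sigma_{\mathcal C(J)}(z)\le(6/c)^pK_0\beta.\tag{A.6}$$

**Certification is correct.** Suppose Step 3 is reached, and let $z_0$ be the vector set in Step 1. A matching call that starts after $p$ completed matching calls has $|J|>(3/4)^{p+1}K_0$, by (A.4). Hence (A.5) and (A.6) give
$$\langle z_0-z,x^*\rangle\le\sum_{p\ge0}2\beta\Big(\frac6c\Big)^p\Big(\frac43\Big)^{p+1}=\frac{8\beta/3}{1-8/c}\le3\beta .$$
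If a suitable optimizer $i$ is certified, then $\langle z,x^*\rangle\le\|z\|_{i,*}\le\beta$, so $\langle z_0,x^*\rangle\le4\beta$. By Lemma 3.3(a), the descent call of this phase queried a point with
$$f(y_t)-f^*\le12-4\beta+\langle z_0,x^*\rangle\le12.\tag{A.7}$$

**Probes make progress.** At the end of Step 2 we have $\sigma_{\mathcal C(J)}(z)\le2^{-P}K_0\beta$.

If $K_0<32n$, then $s=0$, so $\mathcal D_j\subseteq\mathcal C(J)$ for every live $j$. Since $2^P\ge K_0$, all live optimizers are certified and Step 4 is empty.

If $K_0\ge32n$, then $2^P\ge32n$. Let $J'$ be any set probed in Step 4. Its members are uncertified, so (A.3) gives
$$F\,\sigma_{\mathcal Y(J')}(z)\le2\sqrt n\cdot8\sqrt n\cdot2^{-P}\beta\le\beta<\|z\|_{j,*}\qquad(j\in J').$$
By Lemma 3.5 each probe deletes more than a quarter of the live set. Step 4 thus contains $O(\log2n)$ probes.

**Counting calls.** We have shown that every phase makes $\ell=O(\log(2\min\{K_0,n\}))$ calls. In particular, the last phase makes $O(\log2K)$.

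Every other phase ends with $K_1\ge1$ live optimizers, where $K_1\le(3/4)^{\ell/2}K_0$ or $K_1<K_0/(4\sqrt n)$. In both cases $\ell=O(\log(K_0/K_1))$. These terms telescope, so there are $O(\log2K)$ calls and $O(n\log2K)$ queries in total. This count did not use suitability or the existence of $x^*$.

**Accuracy.** Let $i$ be suitable. If $f(0)-f^*\le3c$, the origin is good enough. Otherwise $i$ is never refuted, by Lemma 3.1(b). Since $J$ ends empty, $i$ is certified in some phase, and (A.7) applies. ∎

### A.7 Proofs of Corollaries 3.7 and 3.8 and Theorem 3.9

**Corollary 3.7(a).** For $n=1,2,4,\dots$, take the optimizers with $n_j(\varepsilon)\le n$. Restarting optimizer $j$ every $n_j(\varepsilon)$ rounds gives regret at most $2\varepsilon n$ over $n$ rounds. Run Algorithm 2 on these optimizers with $2\varepsilon$ in place of $\varepsilon$. The first run with $n\ge n_i(\varepsilon)$ succeeds, and the query bounds form a geometric series.

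**Corollary 3.7(b).** For $p=0,1,2,\dots$, apply part (a) to the first $2^{2^p}$ optimizers. Interleave the runs so that run $p$ has made $\lfloor\tau/(p+1)^2\rfloor$ queries by stage $\tau$. This uses at most $2\tau$ queries in total. The first run that contains $i$ has $2^p=O(\Lambda)$. It succeeds by stage $O(n_i(\varepsilon)2^p(p+1)^2)$.

**Corollary 3.8.** Let $w$ be the current center, initially the origin, and let $\Delta=f(w)-f^*$. Sharpness gives $\|x-w\|_i\le2\Delta$ whenever $f(x)\le f(w)$. Move the origin to $w$ and scale all domains and iterates by $4\Delta$. Then $i$ is suitable, and all regret bounds are at most $\varepsilon n$ with $\varepsilon=\Delta/(4c)$. Since $\Delta>3c\varepsilon$, optimizer $i$ is never refuted.

Start a phase of Algorithm 2. If its descent call finds a point with error at most $\Delta/2$, recenter there and start a new phase with the current live set. Otherwise finish the phase. In that case $i$ is not certified, by (A.7) and $12\varepsilon\le\Delta/2$.

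So $i$ always stays live, and the live set never needs to be reset. At most $\lceil\log_2(1/\eta)\rceil$ phases are cut short, at one call each. The other phases make $O(\log2K)$ calls in total, by the telescoping in A.6.

**Theorem 3.9.** Apply Corollary 3.7(a) with $\varepsilon=\eta/(2C)$, and use (2.1). ∎

### A.8 Proofs of Theorems 4.1–4.3

In each proof the oracle answers query $y_t$ with the value and a subgradient of a convex function $f_t$ that is known at time $t$. The final function $f$ satisfies $f\ge f_t$ and $f(y_t)=f_t(y_t)$. Every answer is therefore valid for $f$.

We work in $\mathbb R^K$. We write $|\cdot|$ for the Euclidean norm, $x_S$ for the restriction of $x$ to the coordinates in $S$, and
$$\psi(x)=-\frac1{2R}\sum_{k}x(k),$$
where $R$ is chosen in each proof. In all three families $\mathcal G_j$ is the unit ball of $\|\cdot\|_{j,*}$.

**Theorem 4.1.** Let $R=K/\eta$ and
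$$\|x\|_j^2=\sum_{k\ne j}x(k)^2+x(j)^2/R^2.\tag{A.8}$$
By (2.1), Online Gradient Descent has $\mathcal B_n^j=\sqrt n$. The function $\psi$ is 1-Lipschitz in every $\|\cdot\|_j$.

Put $q=64\eta^2\le\frac14$, $T=\lfloor\ln K/(6q)\rfloor$ and $U_0=[K]$. At query $y_t$, let $S_t$ consist of the $\lceil q|U_{t-1}|\rceil$ coordinates in $U_{t-1}$ on which $y_t$ is largest in absolute value. Put $U_t=U_{t-1}\setminus S_t$. Since $\eta^2\ge K^{-2/3}$,
$$|U_T|\ge(1-q)^TK-1/q\ge K^{2/3}-1/q>0 .$$
After $T$ queries, pick $i\in U_T$ and put $S_{T+1}=U_T$. Define
$$a_r(x)=\frac{|x_{S_r}|^2}{|S_r|}\quad(r\le T),\qquad a_{T+1}(x)=\frac{\|x_{U_T}\|_i^2}{|U_T|},\qquad M_t=\max_{r\le t}a_r,$$
$$N_t^2=\sum_{r<t}|S_r|\,M_r+|U_{t-1}|\,M_t,\qquad f_t=\max\big\{\psi,\ \sqrt q\,(N_t-\tfrac12)\big\}.$$
Each $N_t$ is a seminorm. Let $N=N_{T+1}$ and $f=f_{T+1}$.

Since $M_r$ is nondecreasing in $r$, we have $N\ge N_t$. The choice of $S_t$ gives $a_r(y_t)\le a_t(y_t)$ for all $r>t$, so $N(y_t)=N_t(y_t)$. The answers are therefore valid.

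Next,
$$\|x\|_i^2\le N(x)^2\le\sum_{r\le T+1}|U_{r-1}|\,a_r(x)\le\|x\|_i^2/q .$$
Thus $f$ is 1-Lipschitz in $\|\cdot\|_i$, $f(0)=0$, and $f(x)\le0$ implies $\|x\|_i\le\frac12$. So $i$ is suitable.

At $x=Re_i/4$ we have $N(x)=\frac14$, so $f^*\le\max\{-\frac18,-\sqrt q/4\}=-2\eta$. On the other hand, the choice of $S_t$ gives $N(y_t)\ge|y_t|$. If $|y_t|\ge\frac12$, then $f(y_t)\ge0$. Otherwise $f(y_t)\ge\psi(y_t)\ge-\sqrt K/(4R)\ge-\eta/4$. No query is $\eta$-optimal. ∎

**Theorem 4.2.** Use (A.8) with $R=2K$. At query $t\le K-1$, let $k_t$ be a coordinate, not chosen before, on which $y_t$ is largest in absolute value. Put
$$f_t(x)=\max\Big\{\psi(x),\ \max_{r\le t}|x(k_r)|-\tfrac14\Big\},\qquad f=f_{K-1},$$
and let $i$ be the coordinate that is never chosen. At $y_t$ the inner maximum equals $\|y_t\|_\infty$, so the answers are valid.

The function $f$ is 1-Lipschitz in $\|\cdot\|_i$. It attains its minimum $-\frac14$ at $Re_i/2\in\frac12\mathcal D_i$. If $\|y_t\|_\infty\ge\frac14$, then $f(y_t)\ge0$. Otherwise $f(y_t)\ge-K/(8R)=-\frac1{16}$. Every query has error at least $\frac3{16}$. ∎

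**Theorem 4.3.** Identify the coordinates, and also the optimizers, with the leaves of the complete $m$-ary tree of depth $L$. For a node $v$, let $x_v$ be the restriction of $x$ to the leaves below $v$. Put $R=8K4^L$. For a leaf $j$ and $1\le l\le L$, define
$$a_{j,l}(x)=4^{-l}\max\big\{|x_v|:\ v\text{ is one of the }m-1\text{ siblings of the depth-}l\text{ ancestor of }j\big\}.$$
Also put
$$a_{j,L+1}(x)=|x(j)|/R,\qquad\|x\|_j^2=\sum_{l\le L+1}a_{j,l}(x)^2 .$$
Replacing each maximum by a Euclidean sum gives a Euclidean norm between $\|\cdot\|_j$ and $\sqrt m\,\|\cdot\|_j$. By (2.1), gradient descent on $\mathcal D_j$ in that norm has regret at most $\sqrt{mn}$.

The oracle starts at the root. At each query $y_t$ it removes a remaining child $v$ of the current node with the largest $|(y_t)_v|$. When one child remains, it moves to that child. After $(m-1)L$ queries it reaches a leaf $i$. Write $a_l=a_{i,l}$ and put
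$$N^2=\sum_{l=1}^{L+1}\max_{r\le l}2^{r-l}a_r^2,\qquad f=\max\big\{\psi,\ \tfrac12(N-\tfrac12)\big\}.$$
Define $f_t$ in the same way, using only the nodes removed up to time $t$ and setting all other terms to zero. Then $f_t\le f$.

Suppose query $t$ removes a node at depth $l$. Then $a_l(y_t)$ is attained at a node that has already been removed, and $a_r(y_t)\le4^{l-r}a_l(y_t)$ for all $r>l$. The omitted terms affect no maximum, so $f_t(y_t)=f(y_t)$. The removal rule also gives $\|y_t\|_\infty\le4^LN(y_t)$.

We have $\|x\|_i\le N(x)\le\sqrt2\,\|x\|_i$ and $|\psi(x)|\le\frac{K4^L+R}{2R}\|x\|_i\le\|x\|_i$. Since $f(0)=0$, optimizer $i$ is suitable. Moreover, $f(Re_i/4)=-\frac18$.

If $N(y_t)\ge\frac12$, then $f(y_t)\ge0$. Otherwise $f(y_t)\ge-K4^L/(4R)=-\frac1{32}$. Every query has error at least $\frac3{32}>\frac1{16}$. ∎
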